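# Density Thresholds and Minimum Energy in the Enlarged Controllability of Sub-Diffusion and Wave Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study enlarged controllability for the Caputo sub-diffusion equation and the wave equation on a compact manifold or a bounded piecewise smooth domain. The control is distributed over an open set $\omega$ with boundary of measure zero. The target is the subspace on which a set $\Lambda$ of eigenmodes vanishes. We prove that the supremum $\theta$ of the densities of attainable sets $\Lambda$ is the relative volume of $\omega$ for sub-diffusion, and the proportion of rays meeting $\omega$ for waves. If the billiard flow is weakly mixing, a random set of density $p$, minus a subset of density zero, is almost surely attainable from all regions and in all times for which $\theta>p$. For these targets we compute the exact high-frequency minimum energy when $p<\theta<1$ and, for sub-diffusion, the order exceeds $1/2$.

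**Keywords:** Caputo sub-diffusion, enlarged controllability, minimum energy, restricted invertibility, quantum mixing.

## 1. Introduction

Exact controllability requires that every initial state be brought to a prescribed final state. In 1988 Lions [18] proposed a weaker requirement for hyperbolic systems: the final state need only belong to a closed subspace $G$. This *enlarged controllability* matters most when exact controllability fails, and the question is then how small $G$ can be.

Sub-diffusion is such a case. With a Caputo derivative of order $\alpha\in(0,1)$, the diffusion equation is approximately controllable from any open set $\omega$ [12], but it cannot be brought to permanent rest [19]. If $\omega$ misses an open set, it cannot even be brought to zero at the final time; see [25] for smooth compactly supported controls and [8] for bounded ones. Karite, Boutoulout and Torres [14] carried Lions' notion over to these equations. They considered the associated minimum energy problem and named distributed controls as a further direction.

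For waves, exact controllability is governed by the geometric control condition, which requires every ray to meet $\omega$ [2]. The high-frequency cost is governed by the least time that a ray spends in $\omega$ [13, 17]. When the condition fails, observability estimates remain true for data subject to support or microlocal restrictions [9].

Here we take $G=G_\Lambda$, the space of states whose Fourier coefficients vanish on a set $\Lambda\subset\mathbb N$. The control acts on an open set $\omega\subset\Omega$ with $|\partial\omega|=0$. Let $\theta$ denote $|\omega|/|\Omega|$ for sub-diffusion, and the proportion of rays that meet $\omega$ during the control time for waves. We prove three results.

1. In every geometry of Section 2, the supremum of the densities of the sets $\Lambda$ for which $G_\Lambda$ can be reached is $\theta$ (Theorem 2).

2. Suppose that the billiard flow is weakly mixing. Choose each mode independently with probability $p$. Almost surely, after discarding a set of density zero, one obtains a *single* target that can be reached for *all* regions, times and orders with $\theta>p$, and for none with $\theta<p$ (Theorem 3). For this target, the geometric control condition is replaced by an inequality between two numbers.

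3. For the same target and $p<\theta<1$, the minimum energy has an explicit high-frequency limit (Theorem 4). For sub-diffusion with $\alpha>1/2$, it is the limit for full actuation divided by
$$\Big(\sqrt{\theta(1-p)}-\sqrt{p(1-\theta)}\Big)^2 .$$

The first result follows the pattern of Landau's density theorem [16] and of the extraction of Riesz sequences by restricted invertibility [4, 5, 6]. The second is an analogue of the universal interpolation sets for exponentials [21, 24], whose constructions use arithmetic structure that is absent here.

The main new tool is Theorem 1, on random principal submatrices. For incoherent tight frames, the limiting eigenvalue distribution of such submatrices is known [11, 15], while convergence of the smallest nonzero eigenvalue is listed as open in [15]. Exact controllability depends on the smallest eigenvalue, and weak mixing gives no rate of incoherence. We show that the lower bound predicted by free probability holds without any rate, provided a vanishing proportion of indices may be removed.

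Section 2 collects the background, and Section 3 gives a spectral criterion for enlarged controllability. Section 4 contains the matrix results. The thresholds are proved in Section 5 and the minimum energy is computed in Section 6. Examples and open questions occupy Sections 7 and 8.

## 2. Preliminaries

Let $\Omega$ be the interior of a compact connected Riemannian manifold of dimension $d$. Its boundary is either empty, or Lipschitz and piecewise smooth in the sense of [29]. Smooth bounded domains of $\mathbb R^d$ are included. Let $A=-\Delta$ with Dirichlet conditions, or $A=1-\Delta$ if there is no boundary.

Fix a real orthonormal eigenbasis $(w_j)$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Put $\mu_j=\sqrt{\lambda_j}$ and $U_t=e^{-it\sqrt A}$. By Weyl's law,
$$N(\lambda):=\#\{j:\lambda_j\le\lambda\}\sim c_d|\Omega|\lambda^{d/2}.$$

A *region* is a nonempty open set $\omega\subset\Omega$ with $|\partial\omega|=0$. For $T>0$ and $0<\alpha<1$ we consider the systems
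$${}^C D^\alpha_t y+Ay=\chi_\omega u,\qquad y(0)=y_0\in L^2(\Omega),\tag{S}$$
$$y''+Ay=\chi_\omega u,\qquad (y(0),y'(0))=(y_0,y_1)\in D(A^{1/2})\times L^2(\Omega).\tag{W}$$
Controls belong to $L^q(0,T;L^2(\omega))$, with $1/\alpha<q\le\infty$ for (S) and $q=2$ for (W). In terms of Mittag-Leffler functions, put
$$E(t)=E_{\alpha,1}(-t^\alpha A),\qquad K(t)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha A).$$
The mild solution of (S) satisfies
$$y(T)=E(T)y_0+Hu,\qquad Hu=\int_0^TK(T-t)\chi_\omega u(t)\,dt .$$

We use the following standard facts [8, 26]. The functions $E_{\alpha,1}(-x)$ and $E_{\alpha,\alpha}(-x)$ are positive for $x\ge0$, and are $O(1/(1+|x|))$ in a sector around that half-axis. Moreover $xE_{\alpha,1}(-x)\to1/\Gamma(1-\alpha)$ as $x\to+\infty$. Finally, $E'(t)=-AK(t)$, and $E$ has Laplace transform $s^{\alpha-1}(s^\alpha+A)^{-1}$.

**Lemma 1** (cf. [12]). *Let $0\le\beta\le1$ and $\varphi\in L^2(\Omega)$. If $\chi_\omega A^\beta K(t)\varphi=0$ for $0<t<T$, then $\varphi=0$.*

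*Proof.* By analyticity the identity holds for all $t>0$. Integrating over $(t,\infty)$ gives $\chi_\omega E(t)\psi=0$, where $\psi=A^{\beta-1}\varphi$. Taking Laplace transforms, the meromorphic function $\chi_\omega(z+A)^{-1}\psi$ vanishes. Its residues show that each eigenspace component of $\psi$ vanishes on $\omega$, hence everywhere by elliptic unique continuation. ∎

Let $\Phi^t$ be the billiard (or geodesic) flow on $S^*\Omega$. It is defined almost everywhere and preserves the Liouville probability measure $\ell$. It is *weakly mixing* if
$$\lim_{L\to\infty}\frac1L\int_{-L}^L\Big|\int x\,(x\circ\Phi^t)\,d\ell\Big|^2dt=0$$
for every real $x\in L^2(\ell)$ of mean zero. This implies ergodicity.

Functions on $\Omega$ are regarded as functions on $S^*\Omega$. Let $\nu_\omega$ be the law of $\chi_\omega$ under $\ell$, and $\nu_{\omega,T}$ the law of the sojourn time $\int_{-T/2}^{T/2}\chi_\omega\circ\Phi^t\,dt$. Set
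$$\theta(\omega)=1-\nu_\omega(\{0\})=\frac{|\omega|}{|\Omega|},\qquad \theta_T(\omega)=1-\nu_{\omega,T}(\{0\}).$$
Thus $\theta_T(\omega)$ is the proportion of rays that meet $\omega$ during a time interval of length $T$.

Let $\Psi$ be the algebra of classical pseudodifferential operators of order zero whose kernels have compact support in $\Omega\times\Omega$. We write $\sigma_Q$ for the principal symbol of $Q\in\Psi$.

**Lemma 2** (Local Weyl law and Egorov's theorem; see [29], and also [10]).

(a) *For $Q\in\Psi$, one has $N^{-1}\sum_{j\le N}\langle Qw_j,w_j\rangle\to\int\sigma_Q\,d\ell$.*

(b) *For each $t$ there is an open set of full measure in $S^*\Omega$ with the following property. If $Q\in\Psi$ is microsupported in it and $\chi\in C_c^\infty(\Omega)$, then $\chi U_{-t}QU_t\chi$ is, up to a compact operator, an element of $\Psi$ with symbol $\chi^2\,\sigma_Q\circ\Phi^t$.*

An *$r$-random* set $S$ contains each index independently with probability $r\in(0,1)$. We write $\xi_j$ for the indicator of $j\in S$. For a real function $f(\xi_1,\dots,\xi_N)$, put $\Delta_lf=f|_{\xi_l=1}-f|_{\xi_l=0}$.

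**Lemma 3** (See [3, 23]).

(a) *(Efron–Stein) $\operatorname{Var}f\le\sum_l\mathbb E(\Delta_lf)^2$.*

(b) *(Bonami) If $f$ is a polynomial of degree at most $k$, then $\mathbb Ef^4\le C_{k,r}(\mathbb Ef^2)^2$.*

(c) *(McDiarmid) If $|\Delta_lf|\le1$ for all $l$, then $\mathbb P(\pm(f-\mathbb Ef)\ge s)\le e^{-2s^2/N}$ for $s\ge0$.*

## 3. Enlarged Controllability for Spectral Targets

For an infinite set $\Lambda\subset\mathbb N$, let $F_\Lambda$ be the closed span of $\{w_j:j\in\Lambda\}$, let $P_\Lambda$ be the orthogonal projection onto it, and let $G_\Lambda=F_\Lambda^\perp$. The upper and lower densities of $\Lambda$ are the upper and lower limits of $|\Lambda\cap[1,N]|/N$.

**Definition 1** (See [14, 18]). System (S) is *$G_\Lambda$-controllable* if every $y_0$ admits a control with $y(T)\in G_\Lambda$. System (W) is *$G_\Lambda$-controllable* if every $(y_0,y_1)$ admits a control with $y(T),y'(T)\in G_\Lambda$.

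For a bounded self-adjoint operator $M$, set
$$\kappa_\Lambda(M)=\lim_{k\to\infty}\inf\{\langle M\varphi,\varphi\rangle:\varphi\in F_{\Lambda\cap[k,\infty)},\ \|\varphi\|=1\}.$$
This is the bottom of the essential spectrum of $P_\Lambda M$ on $F_\Lambda$. It is monotone in $M$ and unchanged by compact perturbations. For $a\in L^\infty(\Omega)$, put
$$M_T(a)=\int_{-T/2}^{T/2}U_{-t}\,a\,U_t\,dt.$$

**Proposition 1.**

(a) *If $\kappa_\Lambda(\chi_\omega)>0$, then (S) is $G_\Lambda$-controllable with $q=\infty$, for all $\alpha$ and $T$.*

(b) *System (W) is $G_\Lambda$-controllable if and only if $\kappa_\Lambda(M_T(\chi_\omega))>0$.*

*Proof.* (a) A control equal to $v\in L^2(\omega)$ on $(T-s,T)$, and to zero before, gives $AHu=(I-E(s))\chi_\omega v$. Let $V\subset F_\Lambda$ be the linear span of the corresponding vectors $P_\Lambda AHu$.

Since $E(T)$ is compact, $P_\Lambda(I-E(T))\chi_\omega$ is Fredholm on $F_\Lambda$. So $V$ contains a closed subspace of finite codimension and is itself closed. If $\varphi\in F_\Lambda$ is orthogonal to $V$, then $\chi_\omega(I-E(s))\varphi=0$ for $0<s<T$. Differentiating and applying Lemma 1 gives $\varphi=0$. Hence $V=F_\Lambda$, and in particular $V$ contains $-P_\Lambda AE(T)y_0$.

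(b) We may complexify. Let $\mathcal W$ be the space of free waves
$$\varphi(t)=U_{t-T/2}\varphi_++U_{T/2-t}\varphi_-,\qquad\varphi_\pm\in F_\Lambda,$$
with squared norm $\|\varphi(0)\|^2+\|A^{-1/2}\varphi'(0)\|^2=2\|\varphi_+\|^2+2\|\varphi_-\|^2$. A control reaches the target exactly when
$$\int_0^T\langle u,\chi_\omega\varphi\rangle\,dt=\langle y_0,\varphi'(0)\rangle-\langle y_1,\varphi(0)\rangle\qquad\text{for all }\varphi\in\mathcal W.\tag{1}$$
The right side runs over all continuous functionals on $\mathcal W$. So controllability is equivalent to invertibility of the Gramian $\mathcal G$, defined by $\langle\mathcal G\varphi,\varphi\rangle_{\mathcal W}=\int_0^T\|\chi_\omega\varphi\|^2dt$.

In the variables $\varphi_\pm$, both diagonal terms of this form are given by $M_T(\chi_\omega)$. The cross term is given by $\int_{-T/2}^{T/2}U_t\chi_\omega U_t\,dt$. Its matrix entries have the form $Y_{jk}/(\mu_j+\mu_k)$ with $Y$ a bounded operator. It therefore equals $\int_0^\infty e^{-s\sqrt A}Ye^{-s\sqrt A}ds$, which is compact. Thus
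$$\min\operatorname{spec}_{\rm ess}\mathcal G=\tfrac12\kappa_\Lambda(M_T(\chi_\omega)).\tag{2}$$

It remains to show that $\mathcal G$ is injective when this number is positive. We use the compactness–uniqueness argument of [2]. Positivity persists for $T'$ close to $T$, so the waves in $\mathcal W$ that vanish on $\omega\times(0,T')$ form a finite-dimensional space. These spaces decrease with $T'$, so they coincide on some interval of values $T'<T$. Their common value contains $\ker\mathcal G$ and is invariant under small positive time shifts. If it were nonzero, it would contain a wave $e^{i\mu t}w$ with $w$ an eigenfunction vanishing on $\omega$, which is impossible. ∎

## 4. A Restricted Invertibility Approach

Matrices in Sections 4.1 and 4.2 are real. We write $B_S$ for the principal submatrix of $B$ indexed by $S$. The empty matrix satisfies every lower bound.

For a probability measure $\nu$ with compact support in $[0,\infty)$, and $z<\min\operatorname{supp}\nu$, put
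$$g_\nu(z)=\int\frac{d\nu(x)}{x-z},\qquad h_p(z)=z+\frac{1-p}{g_\nu(z)},\qquad e_p(\nu)=\sup_{z<0}h_p(z).\tag{3}$$

**Lemma 4.** *Let $0<p<1$.*

(a) *One has $e_p(\nu)\ge0$, with strict inequality if and only if $\nu(\{0\})<1-p$.*

(b) *The function $h_p$ is concave, and $e_p(\nu)=\sup\{h_p(z):z<0,\ h_p'(z)>0\}$.*

(c) *The functional $e_p$ is weakly continuous on measures carried by a fixed interval $[0,C]$.*

(d) *If $\nu=(1-\theta)\delta_0+\theta\delta_1$ and $p<\theta<1$, then $e_p(\nu)=\big(\sqrt{\theta(1-p)}-\sqrt{p(1-\theta)}\big)^2$.*

*Proof.* Write $g=g_\nu$. For $z<0$ we have $pz\le h_p(z)\le pz+C$. Also $h_p(z)>0$ exactly when $|z|g(z)<1-p$, and $|z|g(z)$ decreases to $\nu(\{0\})$ as $z\uparrow0$. This gives (a).

Cauchy–Schwarz gives $2g'^2\le gg''$, so $1/g$ is concave, and (b) follows.

For (c), the points $z<-C/p$ do not contribute to the supremum, and $h_p(z)\le h_p(-\eta)+\eta$ on $(-\eta,0)$. On $[-C/p,-\eta]$, weak convergence of the measures gives uniform convergence of $h_p$.

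For (d), put $y=1-\theta-z>1-\theta$. Then
$$h_p=\theta+p-2p\theta-py-(1-p)\theta(1-\theta)/y,$$
and the maximizing $y>0$ exceeds $1-\theta$ because $\theta>p$. ∎

### 4.1. Deterministic choice of the modes

The next lemma is a known form of restricted invertibility; compare [20, 27]. We include a short proof.

**Lemma 5.** *If $B$ is a positive definite $N\times N$ matrix and $s>0$, there is a set $S$ with $B_S\ge s$ and $|S|\ge N-s\operatorname{tr}B^{-1}$.*

*Proof.* For $j=1,\dots,N$ in turn, we either erase row and column $j$ of the current matrix or subtract $s$ from its $(j,j)$ entry. Before step $j$, let $R$ be the inverse of the current matrix, $x=R_{jj}$ and $y=\sum_{i>j}R_{ij}^2$. Consider the potential
$$\#\{\text{erased indices}\}+s\sum_{i\ge j}R_{ii}.$$
If $sy<x(1-sx)$, we subtract. The matrix stays positive definite because $sx<1$, and the potential changes by $s^2y/(1-sx)-sx<0$. Otherwise we erase, and the potential changes by $1-sx-sy/x\le0$. At the end $B_S-s>0$, and at most $s\operatorname{tr}B^{-1}$ indices have been erased. ∎

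### 4.2. Random choice of the modes

We start from an identity. Let $B$ be positive definite, $\gamma>0$, and let $S$ be $r$-random. Define
$$X=B^{-1}-\gamma I,\qquad s=\frac{1-r}{\gamma},\qquad\tau=\operatorname{diag}(\tau_j),\quad\tau_j=\frac{1-\xi_j/r}{\gamma}.$$
The $\tau_j$ are independent and centered, with variance $\sigma^2=(1-r)/(r\gamma^2)$. They are negative exactly on $S$. With $P_S$ the coordinate projection,
$$Y:=\tau^{-1}+X=B^{-1}-s^{-1}P_S.$$
The block $Y_{S^c}=(B^{-1})_{S^c}$ is positive definite, and its Schur complement in $Y$ is
$$(B_S)^{-1}-s^{-1}I.\tag{4}$$

**Lemma 6.** *Suppose that $|X_{ij}|\le\varepsilon$ for all $i,j$, and that $\sigma^2\sum_jX_{ij}^2\le1/4$ for all $i$. Then*
$$\mathbb P(B_S>s)\ge\exp(-4\sigma^2\varepsilon^2N).$$

*Proof.* Let $D_k$ be the $k$th leading principal minor of $I+\tau X$, with $D_0=1$. Then
$$D_k=\sum_{J\subset\{1,\dots,k\}}\det X_J\prod_{j\in J}\tau_j,$$
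so $(D_k)$ is a martingale. Let $\mathcal E$ be the event that all $D_k$ are positive.

On $\mathcal E$, the ratio of the $k$th leading minor of $Y$ to the preceding one has the sign of $\tau_k$. So $Y$ has $|S|$ negative and $N-|S|$ positive eigenvalues. The Schur complement (4) is then negative definite, which means that $B_S>s$.

Stopping the martingale at its first nonpositive value gives $1\le\mathbb E(D_N\mathbf 1_{\mathcal E})$. Hence $\mathbb P(\mathcal E)\ge1/\mathbb ED_N^2$.

Put $V_{ij}=\sigma^2X_{ij}^2$. By orthogonality and Hadamard's inequality,
$$\mathbb ED_N^2=\sum_J\sigma^{2|J|}(\det X_J)^2\le\sum_J\ \sum_{f:J\to J}\ \prod_{i\in J}V_{i f(i)}.$$
The graph of a map $f$ consists of disjoint cycles, with a tree directed towards each cycle vertex. The trees directed towards a given root have total weight at most $2$. This follows by induction on the height, since $\prod_i(1+2V_{ij})\le e^{1/2}\le2$. Also $\operatorname{tr}V^k\le N\sigma^2\varepsilon^24^{1-k}$. Therefore
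$$\mathbb ED_N^2\le\exp\Big(\sum_{k\ge1}2^k\operatorname{tr}V^k\Big)\le\exp(4\sigma^2\varepsilon^2N).\qquad∎$$

For an $N\times N$ matrix, put $[X]=(N^{-1}\sum_{i,j}X_{ij}^4)^{1/4}$. This norm satisfies $[X]^4\le\|X\|^2N^{-1}\|X\|_{HS}^2\le\|X\|^4$. In particular it tends to zero on bounded matrices of rank $o(N)$.

**Definition 2.** A uniformly bounded sequence of positive semidefinite matrices $B_n$, of sizes $N_n\to\infty$, is *flat with law $\nu$* if
$$\Big[f(B_n)-\Big(\int f\,d\nu\Big)I\Big]\to0$$
for every polynomial $f$, and hence for every continuous $f$.

The eigenvalue distribution of a flat sequence tends to $\nu$. Removing $o(N_n)$ indices preserves flatness and the law, because it changes each polynomial in $B_n$ by a bounded matrix of rank $o(N_n)$. We often omit the index $n$.

The measure $\nu_r$ in the next lemma is the free compression of $\nu$ [22]. We prove what we need about it, since no rate of convergence is assumed in Definition 2.

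**Lemma 7.** *Let $(B_n)$ be flat with law $\nu$, and let $S$ be $r$-random. There is a probability measure $\nu_r$ such that:*

(a) *$[f(B_S)-(\int f\,d\nu_r)I]\to0$ in probability, for every continuous $f$.*

(b) *If $z<0$ and $h_r'(z)>0$, then $h_r(z)<\min\operatorname{supp}\nu_r$ and*
$$g_{\nu_r}(h_r(z))=g_\nu(z)/r.\tag{5}$$

(c) *$\min\operatorname{supp}\nu_r\le e_r(\nu)+\min\operatorname{supp}\nu$.*

*Proof.* (a) Fix $z<0$ with $|z|$ large. Apply the identity above to $B-z$, with $\gamma=g_\nu(z)$. Then $[X]\to0$. Moreover $\|X\|=O(z^{-2})$ and $\|\tau\|=O(|z|)$, so that $\|\tau\|\|X\|\le1/2$.

We claim that $W_k=X(\tau X)^k$ satisfies $[W_k]\to0$ in probability, for each $k$. Since $[X]\to0$, we can make all entries of $X$ at most $\varepsilon=\varepsilon_n\to0$ in modulus by setting $o(N)$ rows and the corresponding columns to zero. This changes $W_k$ by a bounded matrix of rank $o(N)$, so we may assume it done. We prove by induction that
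$$\mathbb E(W_k)_{ij}^2\le C_k\varepsilon^2\qquad\text{for all }i,j.\tag{6}$$

The case $k=0$ is clear. For $m\le k$, the difference $\Delta_l(W_m)_{ij}$ is a constant times a sum of products $(W_a)_{il}(W_b)_{lj}$ with $a+b=m-1$, where $\xi_l$ is frozen at $1$ or $0$ in each factor. Freezing $\xi_l$ increases a nonnegative expectation by at most a constant factor. Cauchy–Schwarz, Lemma 3(b) and the induction hypothesis give
$$\mathbb E\big(\Delta_l(W_m)_{ij}\big)^2\le C\varepsilon^2\beta_{lj}^2,\qquad\beta_{lj}^2:=\sum_{b<k}\mathbb E(W_b)_{lj}^2.$$
Here $\sum_l\beta_{lj}^2\le C$, since the $W_b$ are bounded in operator norm. By Lemma 3(a), $\operatorname{Var}(W_k)_{ij}\le C\varepsilon^2$. Next, $\mathbb E(\tau_lf)$ is a constant times $\mathbb E\Delta_lf$, so
$$|\mathbb E(W_k)_{ij}|=\Big|\sum_lX_{il}\,\mathbb E\big(\tau_l(W_{k-1})_{lj}\big)\Big|\le C\varepsilon\sum_l|X_{il}|\beta_{lj}\le C\varepsilon .$$
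This proves (6). Lemma 3(b) now gives $\mathbb E(W_k)_{ij}^4\le C\varepsilon^2\,\mathbb E(W_k)_{ij}^2$. Hence $\mathbb E[W_k]^4\le C\varepsilon^2$, which proves the claim.

The series $Y^{-1}=\tau-\sum_{k\ge0}(-1)^k\tau W_k\tau$ shows that $[Y^{-1}-\tau]\to0$ in probability. By (4),
$$(Y^{-1})_S=-s-s^2(B_S-z-s)^{-1},$$
while $\tau_j=-s/r$ on $S$ and $z+s=h_r(z)$. Therefore
$$\big[(B_S-h_r(z))^{-1}-r^{-1}g_\nu(z)I\big]\to0\quad\text{in probability}.$$
The functions $(x-y)^{-1}$, with $y$ in a negative half-line, span a dense subspace of the continuous functions on any interval $[0,C]$. So each $f(B_S)$ is asymptotically scalar. The scalar is the limit of the normalized trace, so it is given by a probability measure $\nu_r$. This proves (a), and also (5) near $-\infty$.

(b) By Stieltjes inversion, the Stieltjes transform of a measure cannot be continued analytically along the real axis through the minimum of its support. If $h_r'(z)>0$, concavity makes $h_r$ an increasing analytic diffeomorphism on an open half-line containing $(-\infty,z]$. Formula (5) then continues $g_{\nu_r}$ beyond $h_r(z)$, which gives (b).

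(c) For $y<\min\operatorname{supp}\nu_r$, put $\zeta(y)=y-(1-r)/(rg_{\nu_r}(y))$. This map has positive derivative and inverts $h_r$ near $-\infty$. The relation $g_\nu(\zeta(y))=rg_{\nu_r}(y)$ continues $g_\nu$. Hence $\zeta(y)<\min\operatorname{supp}\nu$ and $y=h_r(\zeta(y))$.

If $\zeta(y)<0$, then $y\le e_r(\nu)$. Otherwise, as $1/g_\nu$ decreases, $y\le\zeta(y)+h_r(0)\le\min\operatorname{supp}\nu+e_r(\nu)$. ∎

**Theorem 1.** *Let $(B_n)$ be flat with law $\nu$, let $S_n$ be $p$-random, and let $c<e_p(\nu)$. Let $\delta_n$ be the least number of indices that must be removed from $S_n$ to obtain a set $S'$ with $(B_n)_{S'}\ge c$. Then $\mathbb E\delta_n=o(N_n)$.*

*Proof.* We thin the index set in many small steps. At each step Lemma 6 gives success with probability $e^{-o(N)}$, and concentration of measure turns this into success after $o(N)$ removals.

*Choice of the steps.* Write $g=g_\nu$. By Lemma 4(b), choose $z<0$ with $h_p(z)>c$ and $h_p'(z)>0$. Put
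$$C_0=\frac{g'(z)}{g(z)^2h_p'(z)}.$$
Choose $k$ so large that $r=p^{1/k}$ satisfies $C_0(1-r)/r\le1/4$. Realize $S_n$ as the last of the sets $S^0\supset S^1\supset\dots\supset S^k$, where $S^0$ contains all indices and $S^{i+1}$ is an $r$-random subset of $S^i$.

Put $p_i=r^i$, $z_i=h_{p_i}(z)$ and $g_i=g_{\nu_{p_i}}$, with $\nu_1=\nu$. Since $h_{p_i}'(z)\ge h_p'(z)>0$, we have $z_i<\min\operatorname{supp}\nu_{p_i}$. Formula (5) and its derivative give
$$z_{i+1}=z_i+\frac{1-r}{g_i(z_i)},\qquad g_i'(z_i)\le C_0\,g_i(z_i)^2.\tag{7}$$

We prove the following by induction on $i$.

$(H_i)$ *For every $c'<z_i$, the number of removals from $S^i$ needed to obtain the lower bound $c'$ is $o(N)$ in probability.*

The statement $(H_0)$ is trivial, and $(H_k)$ implies the theorem. Assume $(H_i)$ and fix $c'<z_{i+1}$. By (7), we can choose $y<z_i$ so close to $z_i$ that $\gamma=g_i(y)$ satisfies
$$y+\frac{1-r}{\gamma}>c',\qquad v:=g_i'(y)-\gamma^2<C_0\gamma^2.\tag{8}$$

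*Removal of the bad rows.* Convergence in probability may be checked along subsequences. So we may assume that the convergences in Lemma 7(a), and in $(H_i)$ at the level $(y+z_i)/2$, hold almost surely, and condition on the sets $S^i$. After $o(N)$ removals from $S^i$, we have a flat sequence $B'\ge(y+z_i)/2$ with law $\nu_{p_i}$.

The matrices $R=(B'-y)^{-1}$ are given by a fixed continuous function of $B'$. Hence $X=R-\gamma I$ satisfies $[X]\to0$ and $[X^2-vI]\to0$. Discarding $o(N)$ more indices, we find a set $J$ and numbers $\varepsilon_n\to0$ with
$$|X_{jl}|\le\varepsilon_n,\qquad\sum_{l'}X_{jl'}^2\le C_0\gamma^2\qquad(j,l\in J).$$

*The thinning step.* Lemma 6 applies to $\widetilde B=(R_J)^{-1}$, because $\sigma^2C_0\gamma^2=C_0(1-r)/r\le1/4$. By the Schur complement formula, $\widetilde B\le B'_J-y$. In view of (8), the $r$-random set $S^{i+1}\cap J$ belongs to the family
$$\mathcal F=\{S\subset J:B_S\ge c'\}$$
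with probability at least $e^{-o(N)}$.

Let $\rho$ be its Hamming distance to $\mathcal F$. Lemma 3(c) gives $\mathbb P(\rho=0)\le e^{-2(\mathbb E\rho)^2/N}$, so $\mathbb E\rho=o(N)$. The family $\mathcal F$ is closed under taking subsets. Intersecting $S^{i+1}\cap J$ with a nearest member of $\mathcal F$ therefore produces a member of $\mathcal F$ after at most $\rho$ removals. This proves $(H_{i+1})$. ∎

### 4.3. The matrices of the control operators

A *test function* is a function $a\in\mathbb R+C_c^\infty(\Omega)$ with $0\le a\le1$. A *test operator* $M$ is either multiplication by $a$ or $M_T(a)$. Correspondingly, put $m=a$ or $m=\int_{-T/2}^{T/2}a\circ\Phi^t\,dt$, and let $\nu_M$ be the law of $m$ under $\ell$. The matrix of $M$ in the basis $(w_j)$ is real and positive semidefinite.

Fix $b>1$, and let $I_n=\{j:b^n<\mu_j\le b^{n+1}\}$. By Weyl's law, $N_n=|I_n|\sim Cb^{nd}$.

**Proposition 2.** *There is a set $Z\subset\mathbb N$ of density zero such that every test operator $M$ has the following properties.*

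(a) *If $\Lambda\cap Z$ is finite, then $\kappa_\Lambda(M)=\liminf_n\lambda_{\min}(M_{\Lambda\cap I_n})$.*

(b) *The eigenvalue distributions of $M_{I_n}$ and of $M_{\{1,\dots,N\}}$ tend to $\nu_M$.*

(c) *If the flow is weakly mixing, then $(M_{I_n})$ is flat with law $\nu_M$.*

*Proof.* (a) Let $\Pi$ and $\Pi'$ be the spectral projections of $\sqrt A$ on $[0,\mu]$ and $[\mu+L,\infty)$. If $Q\in\mathbb R+\Psi$, then $(AQ-QA)A^{-1/2}$ is bounded. Hence $Q'=\Pi'Q\Pi$ satisfies
$$(\mu+L)^2\|Q'\|\le\|AQ'\|\le\mu^2\|Q'\|+C\mu,$$
and so
$$\|\Pi'Q\Pi\|\le C/L.\tag{9}$$
The same bound follows for $U_{-t}QU_t$ and for test operators.

Let $Z=\bigcup_n\{j\in I_n:\mu_j<b^n+n^2\}$, which has density zero. By (9), the part of $M$ that connects $I_n\setminus Z$ with all later blocks $I_{n'}\setminus Z$ has finite rank and norm $O(n^{-2})$. So the compression of $M$ to $\mathbb N\setminus Z$ is block diagonal up to a compact operator. This gives (a).

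(b) For bounded operators, define the seminorm
$$|X|_*=\limsup_{N\to\infty}\Big(N^{-1}\sum_{j\le N}\|Xw_j\|^2\Big)^{1/2}.$$
It vanishes on compact operators, is invariant under conjugation by $U_t$, and satisfies $|YX|_*\le\|Y\||X|_*$. If $Y$ satisfies (9), then also $|XY|_*\le|X|_*\|Y\|$. Indeed, up to an error of norm $C/L$, the operator $Y$ maps the span of the first $N$ modes into that of the first $N+o(N)$ modes.

Say that $X$ *has symbol* $x\in L^\infty(\ell)$ if there are $Q_k\in\Psi$ with $|X-Q_k|_*\to0$ and $\sigma_{Q_k}\to x$ in $L^2(\ell)$. By Lemma 2(a), the identity has symbol $1$, and
$$|X|_*=\|x\|_{L^2},\qquad N^{-1}\sum_{j\le N}X_{jj}\to\int x\,d\ell.\tag{10}$$
Symbols behave as expected under three operations.

- *Products.* Write $XY-Q_1Q_2=X(Y-Q_2)+(X-Q_1)Q_2$, and choose first $Q_2$, then $Q_1$. Thus symbols multiply.
- *Conjugation.* The operator $U_{-t}XU_t$ has symbol $x\circ\Phi^t$. To see this, approximate $X$ by an operator $Q$ as in Lemma 2(b). Then let $\chi$ increase to $1$, using $|1-\chi|_*=\|1-\chi\|_{L^2(\ell)}$ and the two product inequalities.
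- *Time integrals.* These conjugates may be integrated over a bounded interval. Riemann sums converge in $|\cdot|_*$, because $t\mapsto x\circ\Phi^t$ is continuous in $L^2$ and $|\int X_t\,dt|_*\le\int|X_t|_*\,dt$ for uniformly bounded families.

So $f(M)$ has symbol $f(m)$ for every polynomial $f$.

Let $I$ be $I_n$ or $\{1,\dots,N\}$. For fixed $L$, only $o(|I|)$ frequencies lie within $L$ of the ends of $I$. By (9) and its adjoint, $\|(1-P_I)MP_I\|_{HS}^2=o(|I|)$. Consequently
$$\|f(M_I)-f(M)_I\|_{HS}^2=o(|I|).\tag{11}$$
Together with (10), this gives (b).

(c) The link between weak mixing and off-diagonal matrix elements is due to Zelditch [28]. We need a fourth-power version.

If $Y$ has symbol $y$, averaging $U_{-t}YU_t$ over time does not change its diagonal. So (10) and the mean ergodic theorem give the usual quantum ergodicity statement
$$N^{-1}\sum_{j\le N}\Big|Y_{jj}-\int y\,d\ell\Big|^2\to0.\tag{12}$$
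For a real polynomial $f$, let $X=f(M)-\int f\,d\nu_M$. Its symbol $x$ has mean zero. Put
$$c_j(t)=(XU_{-t}XU_t)_{jj}=\sum_kX_{kj}^2e^{it(\mu_k-\mu_j)}.$$
The weight $\phi_L(t)=L^{-1}(1-|t|/L)_+$ has a nonnegative Fourier transform, equal to $1$ at the origin. Hence $\sum_kX_{kj}^4\le\int|c_j|^2\phi_L\,dt$. By (12) and dominated convergence,
$$\limsup_{N\to\infty}N^{-1}\sum_{j\le N}\sum_kX_{kj}^4\le\int\Big|\int x\,(x\circ\Phi^t)\,d\ell\Big|^2\phi_L(t)\,dt.$$
By weak mixing, the right side tends to zero as $L\to\infty$. Since $\max I_n=O(N_n)$, we get $[X_{I_n}]\to0$, and (11) finishes the proof. ∎

## 5. Density Thresholds

Fix a countable family $\mathcal D$ of test functions, stable under $a\mapsto1-a$, with the following property: whenever $C\subset O\subset\Omega$ with $C$ compact and $O$ open, some $a\in\mathcal D$ satisfies $\chi_C\le a\le\chi_O$. Since $|\partial\omega|=0$, each region admits $a_k^\pm\in\mathcal D$ with
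$$a_k^-\le\chi_\omega\le a_k^+,\qquad a_k^\pm\to\chi_\omega\ \text{ in }L^1(\Omega).\tag{13}$$
The laws of the test operators $a_k^\pm$ tend weakly to $\nu_\omega$. If $T_k\to T$, those of $M_{T_k}(a_k^\pm)$ tend weakly to $\nu_{\omega,T}$.

### 5.1. Case of an arbitrary geometry

**Theorem 2.** *Let $\omega$ be a region, $T>0$ and $0<\alpha<1$.*

(a) *If (S) is $G_\Lambda$-controllable for some $q>1/\alpha$, then $\Lambda$ has upper density at most $\theta(\omega)$. For every $0<p<\theta(\omega)$ there is a set $\Lambda$ of lower density at least $p$ for which (S) is $G_\Lambda$-controllable with $q=\infty$.*

(b) *The same two statements hold for (W), with $q=2$ and with $\theta_T(\omega)$ in place of $\theta(\omega)$.*

*Proof. Existence.* Take $p'$ strictly between $p$ and the threshold. By (13) and Lemma 4, there is a test operator $M\le\chi_\omega$, respectively $M\le M_T(\chi_\omega)$, with $e_{p'}(\nu_M)>0$. Choose $z<0$ with $h_{p'}(z)>0$.

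Apply Lemma 5 to $M_{I_n}-z$ with $s=(1-p')/g_{\nu_M}(z)$. By Proposition 2(b), we obtain $S_n\subset I_n$ with
$$|S_n|\ge(p'-o(1))N_n,\qquad M_{S_n}\ge h_{p'}(z).$$
The set $\Lambda=\bigcup_nS_n\setminus Z$ has lower density at least $p'b^{-d}$, which exceeds $p$ if $b$ is close to $1$. Proposition 2(a) gives $\kappa_\Lambda(M)>0$, and Proposition 1 applies.

*Upper bound for (W).* Let $\bar d$ be the upper density of $\Lambda$, and put $\kappa=\kappa_\Lambda(M_T(\chi_\omega))>0$. Let $M=M_T(a_k^+)$. By the min–max principle, $M_{\{1,\dots,N\}}$ has at least $|\Lambda\cap[1,N]|-O(1)$ eigenvalues in $[\kappa/2,\infty)$. Thus $\bar d\le\nu_M([\kappa/2,\infty))$. Letting $k\to\infty$ gives
$$\bar d\le\nu_{\omega,T}([\kappa/2,\infty))\le\theta_T(\omega).$$

*Upper bound for (S).* By the open mapping theorem, the controls can be chosen with $\|u\|_{L^q}\le C\|y_0\|$. Hence, with $q'$ the conjugate exponent,
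$$\|E(T)\varphi\|\le C\|\chi_\omega K(\cdot)\varphi\|_{L^{q'}(0,T;L^2)}\qquad(\varphi\in F_\Lambda).\tag{14}$$

Suppose that $\bar d>\theta(\omega)$. Choose a smooth open set $\Omega'\Subset\Omega\setminus\overline\omega$ and a small $\varepsilon>0$ with
$$(1-2\varepsilon)^{d/2}\,|\Omega'|/|\Omega|>1-\bar d+(2\varepsilon)^{d/2}.$$
Let $\lambda=\lambda_N\to\infty$ along a sequence that realizes $\bar d$. Consider the Dirichlet eigenfunctions of the same differential operator on $\Omega'$ with eigenvalue at most $(1-2\varepsilon)\lambda$, extended by zero. By Weyl's law and a dimension count, their span contains a unit vector $v$ such that
$$\langle v,w_j\rangle=0\quad\text{if }\lambda_j\le2\varepsilon\lambda,\quad\text{or if }j\notin\Lambda\text{ and }\lambda_j\le\lambda.$$

Take $\eta\in C_c^\infty(\varepsilon,1)$ equal to $1$ on $[2\varepsilon,1-\varepsilon]$, and put $\varphi=\eta(A/\lambda)v\in F_\Lambda$. Since $\|A^{1/2}v\|^2\le(1-2\varepsilon)\lambda$, Markov's inequality gives $\|\varphi\|^2\ge\varepsilon$. So the left side of (14) is at least $c/\lambda$.

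On the other hand,
$$K(t)\varphi=t^{\alpha-1}f\big(\sqrt{A/\lambda}\big)v,\qquad f(s)=E_{\alpha,\alpha}(-t^\alpha\lambda s^2)\,\eta(s^2).$$
By Cauchy's estimates, these even functions $f$ form a bounded subset of $C_c^\infty(\mathbb R)$ as $t$ and $\lambda$ vary. Write
$$f\big(\sqrt{A/\lambda}\big)=\frac1{2\pi}\int\hat f(s)\cos\big(s\sqrt{A/\lambda}\big)\,ds.$$
By finite propagation speed, $\chi_\omega\cos(s\sqrt{A/\lambda})v=0$ for $|s|<\sqrt\lambda\operatorname{dist}(\Omega',\omega)$. Therefore $\|\chi_\omega K(t)\varphi\|\le Ct^{\alpha-1}\lambda^{-2}$. As $t^{\alpha-1}\in L^{q'}(0,T)$, this contradicts (14). ∎

### 5.2. Case of a weakly mixing flow

**Theorem 3.** *Suppose that the flow is weakly mixing. Let $0<p<1$, and let $\Lambda^\circ$ be a $p$-random subset of $\mathbb N$. Almost surely there is a set $\Lambda\subset\Lambda^\circ$, with $\Lambda^\circ\setminus\Lambda$ of density zero, such that the following hold simultaneously for all regions $\omega$, all $T>0$ and all $\alpha\in(0,1)$.*

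(a) *If $\theta(\omega)>p$, then (S) is $G_\Lambda$-controllable with $q=\infty$. If $\theta(\omega)<p$, it is not $G_\Lambda$-controllable for any $q>1/\alpha$.*

(b) *System (W) is $G_\Lambda$-controllable if and only if $\theta_T(\omega)>p$.*

(c) *If $\theta(\omega)<1$, then $\kappa_\Lambda(\chi_\omega)=e_p(\nu_\omega)$. If $\theta_T(\omega)<1$, then $\kappa_\Lambda(M_T(\chi_\omega))=e_p(\nu_{\omega,T})$.*

*Proof.* Take $b=2$. Let $M$ run over the countably many test operators with $a\in\mathcal D$ and rational $T$, and let $c<e_p(\nu_M)$ be rational.

By Proposition 2(c), Theorem 1 applies to $B_n=M_{I_n}$ and $S_n=\Lambda^\circ\cap I_n$. The number $\delta_n$ changes by at most $1$ when one index is added to $S_n$. Lemma 3(c) and the Borel–Cantelli lemma give $\delta_n=o(N_n)$ almost surely. So the removed indices form a set $Z_{M,c}$ of density zero.

Given countably many sets of density zero, there is one set of density zero that contains all but finitely many elements of each. Let $Z^*$ be such a set for $Z$ and all the $Z_{M,c}$, and put $\Lambda=\Lambda^\circ\setminus Z^*$. Almost surely $\Lambda$ has density $p$. We claim that
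$$e_p(\nu_M)\le\kappa_\Lambda(M)\le e_p(\nu_M)+\min\operatorname{supp}\nu_M.\tag{15}$$

The first inequality follows from Proposition 2(a). For the second, Lemma 7(a) provides a subsequence along which the eigenvalue distribution of $M_{\Lambda^\circ\cap I_n}$ tends almost surely to $(\nu_M)_p$. The same then holds for $M_{\Lambda\cap I_n}$, and Lemma 7(c) applies.

Now fix $\omega$ and $T$. Enclose $\chi_\omega$ between the functions $a_k^\pm$ of (13). Enclose $M_T(\chi_\omega)$ between the operators $M_{T_k^\pm}(a_k^\pm)$, with rational $T_k^-\uparrow T$ and $T_k^+\downarrow T$. By (15) and Lemma 4(c),
$$\kappa_\Lambda(\chi_\omega)\ge e_p(\nu_\omega),\qquad\kappa_\Lambda(M_T(\chi_\omega))\ge e_p(\nu_{\omega,T}).$$
If the limiting law has an atom at $0$, the minima of the supports of the approximating laws tend to $0$. Then (15) gives equality, which proves (c).

Parts (a) and (b) now follow from Lemma 4(a), Proposition 1 and Theorem 2(a). ∎

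**Remark 1.** The hypothesis on the flow cannot simply be dropped. In the unit disc, a family of eigenfunctions of positive density is exponentially small on any given smaller concentric disc $\omega$. Almost surely every $\Lambda$ obtained from $\Lambda^\circ$ by a removal of density zero contains infinitely many of them. So (14) fails, however small $p$ is.

**Remark 2.** If (c) held almost surely with $\Lambda=\Lambda^\circ$ for all $p$, then letting $p\to0$ would give $\liminf_j\int_\omega w_j^2\ge\theta(\omega)$ for every region. This is quantum unique ergodicity in configuration space, which is open for general negatively curved manifolds.

## 6. Optimal Control

We consider the minimum energy problem of [14]. Let $\mathcal J^*(y_0)$, respectively $\mathcal J^*(y_0,y_1)$, be the infimum of
$$\mathcal J(u)=\frac12\int_0^T\|u(t)\|^2_{L^2(\omega)}\,dt$$
over the controls that steer the data into $G_\Lambda$. For (S) we take $\alpha>1/2$, so that $q=2$ is allowed, and put
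$$c_\alpha=\int_0^\infty t^{2\alpha-2}E_{\alpha,\alpha}(-t^\alpha)^2\,dt.$$
Below, $\sup_{(k)}$ is taken over nonzero data orthogonal to $w_1,\dots,w_k$.

**Theorem 4.** *Suppose that the flow is weakly mixing, and let $\Lambda$ be the set constructed in Theorem 3. In both cases below, the optimal control exists and is unique.*

(a) *If $1/2<\alpha<1$ and $p<\theta=\theta(\omega)<1$, then for (S)*
$$\lim_{k\to\infty}\sup_{(k)}\frac{\mathcal J^*(y_0)}{\|A^{-1/(2\alpha)}y_0\|^2}=\frac{1}{2c_\alpha\,\Gamma(1-\alpha)^2\,T^{2\alpha}\big(\sqrt{\theta(1-p)}-\sqrt{p(1-\theta)}\big)^2}.$$

(b) *If $p<\theta_T(\omega)<1$, then for (W)*
$$\lim_{k\to\infty}\sup_{(k)}\frac{\mathcal J^*(y_0,y_1)}{\|A^{1/2}y_0\|^2+\|y_1\|^2}=\frac1{e_p(\nu_{\omega,T})},$$
*where $e_p$ is given by (3).*

*Proof.* Suppose that the constraint reads $\mathcal Lu=x$, with $\mathcal L$ bounded and $\mathcal G=\mathcal L\mathcal L^*$ invertible. Then the unique minimizer is $\mathcal L^*\mathcal G^{-1}x$, with energy $\frac12\langle\mathcal G^{-1}x,x\rangle$. The supremum of this energy over unit vectors $x$ without the first $k$ modes tends to
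$$\big(2\min\operatorname{spec}_{\rm ess}\mathcal G\big)^{-1}.\tag{16}$$

(b) The right side of (1) is a functional with squared norm $\|A^{1/2}P_\Lambda y_0\|^2+\|P_\Lambda y_1\|^2$. The result follows from (2), (16) and Theorem 3.

(a) Put $\beta=1-1/(2\alpha)$ and $\psi(s)=s^\beta E_{\alpha,\alpha}(-s)$. Then
$$A^\beta K(t)=t^{-1/2}\psi(t^\alpha A),\qquad\int_0^\infty\psi(t^\alpha\lambda)^2\,\frac{dt}t=c_\alpha\quad(\lambda>0).$$
So $\mathcal L=P_\Lambda A^\beta H$ is bounded, and the constraint is $\mathcal Lu=x$ with $x=-P_\Lambda A^\beta E(T)y_0$. The Gramian is the compression to $F_\Lambda$ of $\mathcal T(\chi_\omega)$, where
$$\mathcal T(a)=\int_0^T\psi(t^\alpha A)\,a\,\psi(t^\alpha A)\,\frac{dt}t.$$

We claim that $\mathcal T(a)-c_\alpha a$ is compact for every test function $a$. Both terms depend continuously, in operator norm, on $\psi\in L^2(ds/s)$. So it suffices to treat the dense family of polynomials in $(1+s)^{-1}$ that vanish at $s=0$ and $s=\infty$. We have
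$$a(1+sA)^{-1}-(1+sA)^{-1}a=s(1+sA)^{-1}(Aa-aA)(1+sA)^{-1}.$$
For such $\psi$, the commutator of $a$ and $\psi(sA)$ is therefore compact, with norm $O(\sqrt s)$. Hence $\mathcal T(a)$ differs from $a\int_0^T\psi(t^\alpha A)^2\,dt/t$ by a compact operator. The eigenvalues of the last integral tend to $\int_0^\infty\psi(t^\alpha)^2dt/t$, which proves the claim.

By monotonicity,
$$c_\alpha\kappa_\Lambda(a_k^-)\le\kappa_\Lambda(\mathcal T(\chi_\omega))\le c_\alpha\kappa_\Lambda(a_k^+).$$
By (15), both bounds tend to $c_\alpha e_p(\nu_\omega)>0$. The Gramian is injective by Lemma 1, so it is invertible. Finally,
$$\lambda^\beta E_{\alpha,1}(-T^\alpha\lambda)\sim\frac{\lambda^{-1/(2\alpha)}}{T^\alpha\Gamma(1-\alpha)}\qquad(\lambda\to\infty).$$
The formula now follows from (16) and Lemma 4(d). ∎

## 7. Examples

### 7.1. Example 1: case of an interval

Let $\Omega=(0,1)$ and $\omega=(a,b)$, with $b-a<1$. By Theorem 2, the supremum of the densities of the sine modes that (S) can annihilate is $b-a$, for every order and every time.

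A zone actuator supported in $[a,b]$ is a special case of a distributed control, so it obeys the same upper bound. The profile $f=\chi_{[a,b]}$ satisfies $\langle f,w_j\rangle\ne0$ for all $j$ when $a+b$ and $b-a$ are irrational. Taking $\alpha>1/2$, $q=2$ and $G=\{0\}$, we see that this nonvanishing condition, used in [14, Section 4], does not by itself give exact enlarged controllability for every $G$.

### 7.2. Example 2: case of a chaotic domain

The flow is mixing on closed manifolds of negative curvature [1] and in the Bunimovich stadium [7]. Take $p=1/10$ and the target $G_\Lambda$ of Theorem 3.

Sub-diffusion of any order can be steered into $G_\Lambda$, in any time, from every region that fills more than a tenth of $\Omega$. If the region fills half of $\Omega$, then $e_p(\nu_\omega)=1/5$. For $\alpha>1/2$, the high-frequency energy is then five times that of full actuation, whatever the shape and position of the region.

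For waves in the stadium, let $\omega$ be a disc of radius $R$ at distance greater than $T/2$ from the boundary. In each direction, the rays that meet $\omega$ during $(-T/2,T/2)$ start from a set of area $\pi R^2+2RT$. Hence (W) is $G_\Lambda$-controllable if and only if
$$\pi R^2+2RT>|\Omega|/10,$$
although the geometric control condition fails.

## 8. Conclusion

We determined the density threshold for enlarged controllability of sub-diffusion and wave equations with distributed controls and spectral targets. Under weak mixing, a random target, up to a set of constraints of density zero, obeys this threshold for all regions at once. In the ranges covered by Theorem 4, its high-frequency minimum energy is explicit.

Several questions remain open. Theorem 3 does not decide the critical case $\theta(\omega)=p$ for sub-diffusion, and Theorem 2 does not say whether the supremum is attained. We have not treated boundary controls, or energies adapted to orders $\alpha\le1/2$. It would also be of interest to find the threshold for random targets when the flow is not weakly mixing.
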